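# Chalker's scaling relation in the Anderson model from boundary-independent multifractality

Claude

*Autonomous unpublished manuscript*

**Abstract.** The overlap of two critical eigenfunctions at energy separation $\omega$ is believed to grow as $\omega^{-\mu}$ with $\mu=1-d_2/d$, where $d_2$ is a fractal dimension of a single eigenfunction. We study this relation for the nearest-neighbour Anderson model on $\mathbb Z^d$, with i.i.d. site energies that have a bounded density and a finite moment of some positive order.

The main theorem holds at every energy and disorder strength. Up to constants, it bounds the moments of the infinite-volume local density of states at resolution $L^{-d}$ from above and below by moments of single eigenfunctions in samples of size at most $L$. The latter are maximized or minimized over boundary conditions, understood as arbitrary Hermitian perturbations of the outer shell of the sample.

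Hence Chalker's relation holds, for correlations averaged over energy bins, whenever $d_2>0$ exists independently of the boundary condition. No assumption on dynamics or conductance is needed. If the static scaling holds up to constants at all length scales and $0<d_2<d$, we also obtain the critical wave-packet profile and its width $t^{1/d}$. For Gaussian disorder, static scaling at the critical point alone makes these laws persist at distance $\varepsilon$ from it, for $\omega\ge\varepsilon^a$ with any $a<2$. The existence of critical exponents is assumed, not proved.

## I. Introduction

Eigenfunctions at an Anderson transition are expected to be multifractal [1,2]. In a sample of size $L$, the mean of $\sum_x|\psi(x)|^{2q}$ should scale as $L^{-(q-1)d_q}$. This is a static property, since it concerns one state at one energy.

Interaction effects, such as the proposed enhancement of superconductivity near the transition [3], depend instead on pairs of states. Let $\nu_0$ be the spectral measure at the origin, equal to $\sum_n|\psi_n(0)|^2\delta_{E_n}$ in a finite sample, and let $J_\omega=[E-\omega,E+\omega]$. We measure the overlap by

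$$
\mathcal C_K(\omega)=\omega^{-2}\,\mathbb E\iint_{u,v\in J_\omega,\ |u-v|\ge\omega/K}\nu_0(du)\,\nu_0(dv). \tag{1}
$$

Up to normalization, this is the two-eigenfunction correlation of Cuevas and Kravtsov [4], averaged over separations between $\omega/K$ and $2\omega$. Chalker and Daniell [5,6] predicted that at criticality

$$
\mathcal C_K(\omega)\sim\omega^{-\mu},\qquad \mu=1-d_2/d. \tag{2}
$$

The usual derivation postulates that a frequency $\omega$ acts like a sample size $L_\omega=\omega^{-1/d}$. Cuevas and Kravtsov raised the question whether static multifractality really entails (2). They also argued that the power law survives off criticality, in a "multifractal metal" and a "multifractal insulator".

Relation (2) has extensive numerical support [4,5,7,8]. For a long-range random matrix ensemble it has been checked to second order in the coupling [9]. Rigorous links between eigenfunction growth and spectral dimensions are given in Refs. [10,11], but they do not produce the length $L_\omega$ for $d>1$. An absolutely continuous phase for $d\ge3$ has recently been announced [12]. We know of no earlier rigorous derivation of (2) from static information for the short-range model.

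Here the postulate is replaced by an unconditional two-sided inequality. It shows that (2) holds whenever its right-hand side is unambiguous, in the sense that all boundary conditions give the same $d_2>0$. As with hyperscaling in percolation [13], the resulting exponent relation is conditional on a scaling hypothesis.

Section II states the inequality, and Sections III and IV prove its two halves. Section V derives the critical laws. Section VI treats the two sides of the transition. Section VII explains why boundary conditions must enter, and gives a condition under which one of them suffices.

## II. Static and dynamical moments

Let $H=T+V$ on $\ell^2(\mathbb Z^d)$. The Hermitian hopping $T$ connects nearest neighbours, satisfies $|T_{xy}|\le1$, and is translation invariant up to gauge transformations. A uniform magnetic field is thus allowed. The $V_x$ are i.i.d., with density at most $\kappa$ and $\mathbb E|V_0|^s<\infty$ for some $s>0$.

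Write $|x|$ for the maximum norm and $\Lambda_L=\{x:|x|<L\}$, so that $\Lambda_1=\{0\}$. The lengths $r,\ell,L$ are powers of 2. For a random variable, $\|Y\|_q=(\mathbb E|Y|^q)^{1/q}$. The symbol $\asymp$ means equality up to constant factors.

Let $G(z)=(H-z)^{-1}$, let $\nu_A$ be the sum of the spectral measures of the sites of a finite set $A$, and put $\delta_\eta(u)=\eta/[\pi(u^2+\eta^2)]$. The local density of states is

$$
\rho_A(\eta)=\frac1\pi\sum_{x\in A}\operatorname{Im}G_{xx}(E+i\eta)=\int\delta_\eta(u-E)\,\nu_A(du). \tag{3}
$$

Comparing the kernels gives, for $K\ge1$,

$$
K^{-1}\rho_A(\eta)\le\rho_A(K\eta)\le K\rho_A(\eta), \tag{4}
$$

$$
\frac{\nu_A(J_\eta)}{2\pi\eta}\le\rho_A(\eta)\le\frac{\nu_A(J_{K\eta})}{\pi\eta}+\frac2K\,\rho_A(K\eta). \tag{5}
$$

The *dynamical moments* of the infinite system are $F_q(r,\eta)=\mathbb E\,\rho_{\Lambda_r}(\eta)^q$.

A *sample of size $L$* is a matrix $H^\Theta=H|_{\Lambda_{2L}}+\Theta$. The *boundary condition* $\Theta$ is any deterministic complex Hermitian matrix acting on the shell $\Lambda_{2L}\setminus\Lambda_L$. Free and periodic boundaries are examples. A sample almost surely has simple spectrum, because its discriminant is a nonzero polynomial in $V$.

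Put $w_A(\psi)=\|1_A\psi\|^2/\|\psi\|^2$. In terms of the eigenpairs of $H^\Theta$, the *static moments* are

$$
I_q^\Theta(r,L)=\mathbb E\sum_{n:\,|E_n-E|\le L^{-d}}\big[L^d\,w_{\Lambda_r}(\psi_n)\big]^q. \tag{6}
$$

Each term involves just one eigenfunction. For $r=1$ and a translation-invariant periodic sample, (6) is comparable to $L^{d(q-1)}$ times the usual participation moment, summed over the window.

**Theorem 1.** *Let $q>1$. For every $E$ and all $r\le L$,*

$$
F_q(r,L^{-d})\le C\Big[r^{dq}+\max_{r\le\ell\le L}\ \sup_\Theta I_q^\Theta(r,\ell)\Big]. \tag{7}
$$

*If also $L\ge L_0$, then*

$$
F_q(r,L^{-d})\ge c\,\inf_\Theta I_q^\Theta(r,L). \tag{8}
$$

*The positive constants $c,C,L_0$ depend only on $d,q,s$ and on upper bounds for $\kappa$ and $\mathbb E|V_0|^s$.*

The theorem does not require knowing which phase $E$ belongs to. For example, it gives a finite-volume criterion for absolutely continuous spectrum. Suppose $I_q^\Theta(1,L)$ is bounded uniformly in $\Theta$, in $L$, and in $E$ in a bounded open interval. By (7) and Fatou's lemma, $\rho_0(\eta)$ is almost surely bounded in $L^q$ of that interval along a sequence $\eta\to0$. The same holds at every site, so the spectrum there is purely absolutely continuous.

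## III. Counting levels under a multifractal weight

A sample typically has $O(1)$ levels in a window of width $L^{-d}$. Multifractal moments, however, are dominated by rare realizations, so the level count must also be controlled in those.

**Lemma 1.** *For $H$ or any sample, all finite sets $A,B$, and $q\ge1$,*

$$
\mathbb E[\rho_A^q\,\rho_B]\le\Big(\kappa|B|+\frac q{\pi\eta}\Big)\mathbb E\rho_A^q, \tag{9}
$$

$$
\|\rho_A\|_q\le\kappa|A|+\frac q{\pi\eta}. \tag{10}
$$

*Moreover, the operator $R=\pi^{-1}\operatorname{Im}G(E+i\eta)$ satisfies*

$$
\mathbb E\big[R_{xx}R_{yy}-|R_{xy}|^2\big]\le\kappa^2. \tag{11}
$$

Inequality (11) is Minami's estimate [14], and the case $q=1$ of (9) is close to bounds in Refs. [15,16]. Schur complements were used for such estimates in Ref. [17]. What matters here is that (9) is relative to $\mathbb E\rho_A^q$.

*Proof.* As a function of $V_y$, the entry $R_{yy}$ is a Lorentzian of unit integral. Its average over $V_y$ is therefore at most $\kappa$, which is Wegner's estimate [18].

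Let $z=E+i\eta$. Since $R=(\eta/\pi)G^*G$,

$$
D_{xy}:=R_{xx}-\frac{|R_{xy}|^2}{R_{yy}}=\frac\eta\pi\min_{b\in\mathbb C}\|G(\delta_x-b\,\delta_y)\|^2 .
$$

The vectors in this minimum are exactly the solutions $\varphi$ of $(H-z)\varphi-\delta_x\in\mathbb C\delta_y$. That condition does not involve $V_y$. Hence $D_{xy}$ is independent of $V_y$, and

$$
\mathbb E[D_{xy}R_{yy}]\le\kappa\,\mathbb ED_{xy}\le\kappa^2 .
$$

This is (11).

Now put $D=\sum_{x\in A}D_{xy}\in[0,\rho_A]$. Convexity gives $\rho_A^q\le D^q+q\rho_A^{q-1}(\rho_A-D)$, so

$$
\rho_A^qR_{yy}\le D^qR_{yy}+q\,\rho_A^{q-1}\sum_{x\in A}|R_{xy}|^2 .
$$

The first term has mean at most $\kappa\,\mathbb E\rho_A^q$. Sum over $y\in B$ and use $\sum_y|R_{xy}|^2\le R_{xx}/(\pi\eta)$ to obtain (9). Taking $B=A$ and using $\mathbb E\rho_A^{q+1}\ge\|\rho_A\|_q^{q+1}$ gives (10). ∎

Next we express the effect of the exterior as a mixture of boundary conditions, using Lloyd's Cauchy average [19].

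**Lemma 2.** *Let $\rho_A$ refer to $H$ or to a sample of size $2L$, and let $A\subset\Lambda_L$. Then $\|\rho_A(\eta)\|_q\le\sup_\Theta\|\rho_A^\Theta(\eta)\|_q$, where the supremum runs over samples of size $L$.*

*Proof.* With $\Lambda=\Lambda_{2L}$, the Schur complement formula reads

$$
1_\Lambda G(z)1_\Lambda=(H|_\Lambda-\Sigma_1-i\Sigma_2-z)^{-1}. \tag{12}
$$

The Hermitian matrices $\Sigma_1$ and $\Sigma_2\ge0$ act on the outermost layer of $\Lambda$ and are independent of $V|_\Lambda$.

Replace $i\Sigma_2$ by $\zeta\Sigma_2$. The resulting inverse is analytic and bounded by $1/\eta$ for $\operatorname{Im}\zeta\ge0$. Its value at $\zeta=i$ is therefore its Cauchy average over real $\zeta$. Thus $\rho_A$ is an average of the quantities $\rho_A^\Theta$ with $\Theta=-\Sigma_1-\zeta\Sigma_2$. Apply Jensen's inequality and average first over $V|_\Lambda$. ∎

*Proof of (7).* Let $A=\Lambda_r$ and $\eta_L=2^{-d-1}L^{-d}$. Define $f(L)=\sup_\Theta\|\rho_A^\Theta(\eta_L)\|_q$, the supremum being over samples of size $L$. By (10), $f(r)\le Cr^d$.

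Fix a sample of size $L\ge2r$, and let $\mathcal N$ count its levels with $|E_n-E|\le L^{-d}$. Each such level contributes at least $cL^d$ to $\rho_{\Lambda_{2L}}(\eta_L)$. So (9) gives $\mathbb E[\rho_A^q\mathcal N]\le C_1\mathbb E\rho_A^q$ at $\eta=\eta_L$. By Markov's inequality,

$$
\|\rho_A(\eta_L)\|_q\le\tfrac65\,\big\|\rho_A(\eta_L)\,1_{\mathcal N\le6C_1}\big\|_q .
$$

On the event $\mathcal N\le6C_1$, Hölder's inequality bounds the contribution of the levels in the window by $CL^d\big(\sum_n w_A(\psi_n)^q\big)^{1/q}$. For the other levels we use

$$
\delta_{\eta_L}(u)\le\tfrac54\,2^{-d}\,\delta_{\eta_{L/2}}(u)\le\tfrac58\,\delta_{\eta_{L/2}}(u),\qquad |u|>L^{-d}.
$$

Lemma 2 gives $\|\rho_A(\eta_{L/2})\|_q\le f(L/2)$. Hence

$$
f(L)\le C\sup_\Theta I_q^\Theta(r,L)^{1/q}+\tfrac34 f(L/2).
$$

Iterate down to $r$. Finally, (4) and Lemma 2 give $F_q(r,L^{-d})^{1/q}\le2^{d+1}f(L)$. ∎

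## IV. Closing the system with a chaotic cavity

To prove (8), we need a closed sample whose eigenfunctions are no more concentrated than the local density of states of the infinite system. We return the outgoing waves through a random unitary matrix.

The construction combines the Lorentzian ensemble [20], quantization by a scattering matrix [21], and the time-delay identity [22].

**Lemma 3.** *Let $M$ be a finite Hermitian matrix, and let $Q$ be an injective map from $\mathbb C^m$ into its space. Suppose $M-iQQ^*$ has no real eigenvalue, and put $\mathcal G(\zeta)=(M-iQQ^*-\zeta)^{-1}$. For Haar-distributed $U\in\mathrm U(m)$, set*

$$
X=i(1+U)(1-U)^{-1},\qquad H_U=M-QXQ^*,
$$

*and suppose $H_U$ almost surely has simple spectrum. Let $h\ge0$ be a continuous function on projective space and $J$ a bounded interval. Then*

$$
\mathbb E_U\sum_{E_n\in J}h(\psi_n)=\frac1\pi\int_J\mathbb E_g\big[\|\phi_u\|^2h(\phi_u)\big]\,du, \tag{13}
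$$

*where $\phi_u=\mathcal G(u)Qg$ and $g$ is a standard complex Gaussian vector in $\mathbb C^m$.*

*Proof.* For real $u$ put $S(u)=1+2iQ^*\mathcal G(u)Q$. The identity $\mathcal G-\mathcal G^*=2i\,\mathcal G^*QQ^*\mathcal G$ shows that $S$ is unitary and that $S^*Q^*\mathcal G=Q^*\mathcal G^*$. Consequently

$$
S^*S'=2i\,Q^*\mathcal G^*\mathcal GQ .
$$

If $H_U\psi=u\psi$, set $a=(X-i)Q^*\psi$. Then $\psi=\mathcal G(u)Qa$ and $Sa=(X+i)Q^*\psi$, so $US(u)a=a$. Conversely, if $US(u)a=a$, then $\psi=\mathcal G(u)Qa$ satisfies $a=(X-i)Q^*\psi$, and so $H_U\psi=u\psi$.

By Rellich's theorem, $US(u)$ has analytic eigenphases $\alpha_k(u)$ and orthonormal eigenvectors $a_k(u)$. The formula for $S^*S'$ gives $\alpha_k'=2\|\mathcal GQa_k\|^2>0$.

Replace $U$ by $e^{i\theta}U$, which has the same law. Levels now occur where $\theta+\alpha_k(u)\in2\pi\mathbb Z$. Averaging over $\theta$ and changing variables to $u$ turns the sum in (13) into

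$$
\frac1\pi\int_J\sum_{k=1}^m\|\mathcal GQa_k\|^2\,h(\mathcal GQa_k)\,du .
$$

At fixed $u$, the matrix $US(u)$ is Haar distributed. The mean of the sum over $k$ is therefore $m$ times the average over the unit sphere. The summand is homogeneous of degree two, so this equals the Gaussian average. ∎

*Proof of (8).* Put $A=\Lambda_r$, $\eta=L^{-d}$ and $z=E+i\eta$. Call $\Lambda=\{x:|x|\le L\}$ the core and $\Gamma=\Lambda_{2L}\setminus\Lambda$ the cavity. For $L\ge2$ the cavity has $N\ge L^d$ sites.

*Construction.* Take $\Sigma_1,\Sigma_2$ from (12) for this $\Lambda$, computed with an independent copy of the exterior potential. Write $\Sigma_2=Q_0Q_0^*$ with $Q_0$ injective, and set

$$
M=(H|_\Lambda-\Sigma_1)\oplus(V+E)|_\Gamma,\qquad Q=Q_0\oplus1_\Gamma .
$$

Then $H_U=H|_{\Lambda_{2L}}+\Theta$, where $\Theta$ acts on the shell and is independent of $V|_{\Lambda_{2L}}$. By (12), the quantity

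$$
\rho=\pi^{-1}\operatorname{Tr}1_A\operatorname{Im}\mathcal G(z)
$$

has the law of $\rho_A(\eta)$ in the infinite system. It does not depend on $V|_\Gamma$.

Condition on $\Sigma_1,\Sigma_2$ and $V|_\Lambda$. It suffices to prove

$$
\mathbb E_{U,V|_\Gamma}\sum_{E_n\in J_\eta}w_A(\psi_n)^q\le C(\eta\rho)^q. \tag{14}
$$

Indeed, (14) implies that the mean of $I_q^\Theta(r,L)$ over $\Theta$ is at most $CF_q(r,\eta)$, which gives (8).

*Uncoupled states.* The eigenvectors of $M$ annihilated by $Q^*$ span a subspace that reduces both $H_U$ and $M-iQQ^*$. On its orthogonal complement, which contains the range of $Q$, the matrix $M-iQQ^*$ has no real eigenvalue. By Fubini's theorem, the simplicity assumption of Lemma 3 holds there for almost every $V$.

Poisson's formula gives $\rho=\int\delta_\eta(u-E)\,\sigma(du)$. The measure $\sigma$ has an atom $w_A(\psi)$ for each uncoupled state, together with the density $\pi^{-1}\mathbb E_g\|1_A\phi_u\|^2$. In particular,

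$$
\sigma(J_\eta)\le2\pi\eta\rho . \tag{15}
$$

The uncoupled states therefore contribute at most $(2\pi\eta\rho)^q$ to (14).

*Coupled states.* The identity $\operatorname{Im}\mathcal G(z)=\mathcal G(z)(QQ^*+\eta)\mathcal G(z)^*$ gives

$$
\|1_A\mathcal G(z)Q\|_{\rm HS}^2+\eta\,\|1_A\mathcal G(z)\|_{\rm HS}^2=\pi\rho .
$$

The resolvent identity gives $\phi_u=\mathcal G(z)Qg+(u-z)\mathcal G(z)\phi_u$. Hence, for $u\in J_\eta$,

$$
w_A(\phi_u)\le\frac{2Y}{\|\phi_u\|^2}+4\pi\eta\rho,\qquad Y=\|1_A\mathcal G(z)Qg\|^2 . \tag{16}
$$

In the rest of the proof, expectations and $L^p$ norms refer to $g$ and $V|_\Gamma$. The $L^p$ norm of a nonnegative Hermitian form in $g$ is at most $C_p$ times its mean, as one sees by diagonalizing the form. Thus $\|Y\|_{4q}\le C\rho$.

The cavity keeps the denominator in (16) large. For $y\in\Gamma$,

$$
|\phi_u(y)|^2=\frac{|g_y|^2}{|V_y+E-u-i|^2}\ge Z_y:=\frac{|g_y|^2}{(2+|V_y|)^2}.
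$$

The $Z_y$ are i.i.d., and $\mathbb EZ_y^{-b}<\infty$ for $b=\min(s,1)/2$. If $N\ge4q/b$, the arithmetic-geometric mean inequality and Jensen's inequality give

$$
\mathbb E\Big(\frac1N\sum_yZ_y\Big)^{-4q}\le\big(\mathbb EZ_y^{-4q/N}\big)^N\le\big(\mathbb EZ_y^{-b}\big)^{4q/b}.
$$

So $\|\phi_u\|^{-2}$ has $L^{4q}$ norm at most $C\eta$. By (16), $\|w_A(\phi_u)\|_{2q}\le C\eta\rho$. The Cauchy–Schwarz inequality then yields

$$
\mathbb E\big[\|\phi_u\|^2w_A(\phi_u)^q\big]=\mathbb E\big[\|1_A\phi_u\|^2w_A(\phi_u)^{q-1}\big]\le C(\eta\rho)^{q-1}\,\mathbb E\|1_A\phi_u\|^2 .
$$

Integrate over $J_\eta$ and use (13) and (15). This proves (14) and completes the proof of Theorem 1. ∎

## V. Dynamical scaling at the critical point

We say that $d_q\in[0,d]$ *exists* at the energy $E$ if

$$
I_q^\Theta(1,L)=L^{(q-1)(d-d_q)+o(1)}\qquad(L\to\infty). \tag{17}
$$

This is required uniformly in $\Theta$, and uniformly when the centre of the window in (6) is moved by at most $L^{-d+\delta}$, for some $\delta\in(0,d)$.

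We call the scaling *sharp* if, with the same uniformity,

$$
I_q^\Theta(r,L)\asymp r^{dq}\,(L/r)^{(q-1)(d-d_q)} \tag{18}
$$

for all large $L$ and all $r\le L$. This is the usual box-counting form of multifractality.

### A. Correlations in energy

**Theorem 2.** *If $d_q$ exists at $E$, then as $\omega\to0$,*

$$
\mathbb E\,\nu_0(J_\omega)^q=\omega^{1+(q-1)d_q/d+o(1)} . \tag{19}
$$

*If $d_2$ exists and is positive, then for every $\epsilon>0$ and $K=\omega^{-\epsilon}$,*

$$
\mathcal C_K(\omega)=\omega^{-(1-d_2/d)+o(1)} . \tag{20}
$$

*If the scaling is sharp, both formulas hold with $\asymp$ and without $o(1)$, and $K$ can be any sufficiently large constant.*

Equation (20) is Chalker's relation. Equation (19) says that the moment exponents of the local spectral measure are $d_q/d$, in agreement with the numerical results of Ref. [8].

*Proof.* Put $\gamma=(1-1/q)(1-d_q/d)\ge0$. Theorem 1 and (4) give

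$$
\|\rho_0(\eta)\|_q=\eta^{-\gamma+o(1)}, \tag{21}
$$

uniformly for centres within $\eta^{1-\delta/d}$ of $E$. The first inequality in (5) gives the upper bound in (19).

For the lower bound, use the second inequality in (5) with $\eta=\omega/K$ and $K=\omega^{-\epsilon}$. By (21), its last term is negligible in $L^q$. Hence $\|\nu_0(J_\omega)\|_q\ge\omega^{1-\gamma+\epsilon+o(1)}$, and $\epsilon$ is arbitrary.

Now take $q=2$. The pairs in $J_\omega^2$ with $|u-v|<\omega/K$ are covered by at most $3K$ squares $J'\times J'$. Each $J'$ has half-width $2\omega/K$ and is centred in $J_\omega$. For small $\epsilon$, (21) applies at all these centres. The excluded pairs therefore have mean mass at most

$$
K^{-d_2/d}\,\omega^{1+d_2/d-o(1)},
$$

which is negligible compared with (19). This proves (20) for small $\epsilon$. Larger $\epsilon$ follow by monotonicity and (19).

In the sharp case, (21) holds up to constants. The two discarded terms then have relative size at most $C/K$ and $CK^{-d_2/d}$, so a large fixed $K$ suffices. ∎

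### B. Spreading of a wave packet

For an integer $n\ge1$ define

$$
\Pi(n,\eta)=\frac\eta\pi\sum_{|x|<n}\mathbb E|G_{x0}(E+i\eta)|^2\le\kappa .
$$

By Plancherel's theorem, its integral over $E$ is the probability that a particle started at the origin is found in $|x|<n$, averaged over time with weight $2\eta e^{-2\eta t}$. Thus $\Pi$ is the contribution of energy $E$ to that probability at times $t\sim1/\eta$.

**Theorem 3.** *Suppose the scaling is sharp for $q=2$, with $0<d_2<d$. For small $\eta$ and $1\le n\le\eta^{-1/d}$,*

$$
\Pi(n,\eta)\asymp(n^d\eta)^{d_2/d}.
$$

This is the Chalker–Daniell profile [5,6]. The return probability decays as $t^{-d_2/d}$. A fixed fraction of the packet lies within distance $t^{1/d}$, and a vanishing fraction within $o(t^{1/d})$. In this sense Wegner's dynamical exponent $z=d$ [23] follows from static scaling.

*Proof.* Let $\mu=1-d_2/d>0$ and $A=\Lambda_r$, with $r^d\eta\le1$. Theorem 1 and (4) give

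$$
F_2(r,\eta)\asymp r^{2d}(r^d\eta)^{-\mu}. \tag{22}
$$

Only the lower bound here requires $\eta$ to be small.

By (11) and translation invariance,

$$
F_2(r,\eta)\le\kappa^2|A|^2+\pi^{-2}\,\mathbb E\|1_AG1_A\|_{\rm HS}^2\le\kappa^2|A|^2+\frac{|A|}{\pi\eta}\,\Pi(2r-1,\eta).
$$

When $r^d\eta$ is below a small constant, the first term is at most $F_2/2$. This proves the lower bound for $n=2r-1$. Monotonicity in $n$ extends it to the whole range.

For the upper bound, choose $2n\le r<4n$. If $r^d\eta>1$, use $\Pi\le\kappa$. Otherwise, translation invariance gives

$$
\Pi(n,\eta)\le C\eta\,r^{-d}\,\mathbb E\|1_AG1_A\|_{\rm HS}^2 .
$$

Split $G=G_<+G_>$ spectrally at $|u-E|=r^{-d}$. Wegner's estimate gives

$$
\mathbb E\|1_AG_>1_A\|_{\rm HS}^2\le\mathbb E\int_{|u-E|>r^{-d}}\frac{\nu_A(du)}{(u-E)^2}\le Cr^{2d}.
$$

Bounding the Hilbert–Schmidt norm by the trace norm gives

$$
\|1_AG_<1_A\|_{\rm HS}\le\int_{|u-E|\le r^{-d}}\frac{\nu_A(du)}{|u-E-i\eta|}\le C\sum_{k\ge0:\ 2^k\eta\le r^{-d}}\rho_A(2^k\eta).
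$$

By (22), the $L^2$ norms of these terms are bounded by a geometric series with sum $Cr^d(r^d\eta)^{-\mu/2}$. Hence $\Pi(n,\eta)\le C(r^d\eta)^{1-\mu}$. ∎

## VI. The multifractal metal and insulator

### A. The crossover scale

The constants in Theorem 1 stay bounded as the transition is approached. If $I_2^\Theta(1,L)\asymp\Phi(L)$ uniformly in $\Theta$, for a nondecreasing function $\Phi\ge1$, the theorem therefore gives $F_2(1,L^{-d})\asymp\Phi(L)$.

In the picture of Ref. [4], off-critical eigenfunctions consist of multifractal pieces of size $\xi$. This corresponds to

$$
\Phi_{\rm metal}(L)=\min(L,\xi)^{d-d_2},\qquad \Phi_{\rm ins}(L)=L^d\min(L,\xi)^{-d_2}.
$$

If these static laws hold, then $F_2(1,\omega)\asymp\omega^{-(1-d_2/d)}$ in both phases for $\xi^{-d}\le\omega\ll1$. At lower frequencies the metal has a plateau of height $\xi^{d-d_2}$. The insulator has $F_2\asymp\xi^{-d_2}/\omega$, which is the size of the self-overlap term.

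### B. Persistence from the critical point alone

For Gaussian disorder, a range of critical behaviour follows without any hypothesis away from the critical point. Let $V_x$ be centred Gaussian with standard deviation $W$. Fix $(E_c,W_c)$ with $W_c>0$, and put $\varepsilon=|E-E_c|+|W-W_c|$.

**Theorem 4.** *Suppose that (17), or (18), holds at $W_c$ uniformly in $\Theta$, for the window centred at $E_c$. Fix $0<a<2$. Then the corresponding conclusions of Theorems 2 and 3, with their restrictions on $d_2$, hold at $(E,W)$ uniformly for small $\omega,\eta\ge\varepsilon^a$.*

The proof uses a change of measure of the kind that underlies the bound of Chayes, Chayes, Fisher and Spencer [24].

**Lemma 4.** *If $L$ is large and $\varepsilon\le(L^d\ln L)^{-1/2}$, the values of $L^{-1}+I_q^\Theta(r,L)$ at $(E,W)$ and at $(E_c,W_c)$ agree up to a constant factor, uniformly in $r$ and $\Theta$.*

*Proof.* Shifting the energy is equivalent to shifting the means of all site energies in the sample. The two values are therefore expectations of one variable $Y$, with $L^{-1}\le Y\le L^C$, under two product Gaussian laws.

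Let $\Psi$ be the log-partition function of the one-site Gaussian family. Let $\theta$ and $\theta+h$ be the two natural parameters, so that $|h|\le C\varepsilon$. The logarithm of the $p$-th moment of the one-site likelihood ratio is

$$
\Psi(\theta+ph)-p\Psi(\theta+h)+(p-1)\Psi(\theta)=O(p^2\varepsilon^2),
$$

provided $p\varepsilon$ is small. With $p=\ln L$, the full likelihood ratio $\mathcal L$ thus satisfies $\|\mathcal L\|_p\le\exp(CpL^d\varepsilon^2)\le C$. Hölder's inequality gives

$$
\mathbb E[Y\mathcal L]\le C\,\mathbb EY\,\big(\|Y\|_\infty/\mathbb EY\big)^{1/p}\le C\,\mathbb EY .
$$

Exchange the two laws for the reverse bound. ∎

*Proof of Theorem 4.* We may assume $a>1$. At frequency $\omega$, the proof of Theorem 2 uses static moments only for sizes $\ell^d\le C\omega^{-1-\epsilon}$ and for centres within $\omega$ of $E$. These parameters lie within $2\omega^{1/a}$ of $(E_c,W_c)$.

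Choose $\epsilon$ with $(1+\epsilon)/2<1/a$. For small $\omega$, Lemma 4 transfers (17) or (18) to all the required large sizes. Bounded sizes contribute only a constant to (7). The proof of Theorem 2 then applies unchanged. The same argument, with $\eta$ in place of $\omega$, applies to Theorem 3. ∎

## VII. The role of the boundary condition

A scaling law for just one boundary condition is not an adequate hypothesis in our generality. Switch off the hopping along one axis. Then $\mu$, and the $d_2$ read from participation ratios with free boundaries, are those of a single layer. Unless $d_2=0$, relation (2) cannot hold both for the layer, of dimension $d-1$, and for the stack, of dimension $d$.

The following result shows that, for Gaussian disorder, the standard picture of critical transport implies our uniformity requirement.

**Theorem 5.** *Let the disorder be Gaussian. Suppose that at the energy $E$, for every $p>0$,*

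$$
\eta\sum_x|x|^p\,\mathbb E|G_{x0}(E+i\eta)|^2\le\eta^{-p/d-o(1)}\qquad(\eta\to0). \tag{23}
$$

*If (17) holds for one sequence of boundary conditions, with the window centred at $E$, then $d_q$ exists at $E$. In particular, Theorem 2 applies.*

*Proof.* Put $f(\eta)=\|\rho_0(\eta)\|_q$ in the infinite system. Fix a small $\epsilon>0$, and let

$$
L^{-d+\epsilon}\le\eta\le2^dL^{-d+\epsilon},\qquad 4\le K\le L^\epsilon .
$$

With $\chi=1_{\Lambda_L}$ and $\varphi=G(z)\delta_0$, every sample satisfies $(H^\Theta-z)\chi\varphi=\delta_0+[T,\chi]\varphi$. Hence

$$
|G^\Theta_{00}-G_{00}|\le C\eta^{-1}\|1_{|x|\ge L-1}\varphi\| .
$$

By (23), this difference is smaller in $L^2$ than every power of $1/L$. It is bounded by $2/\eta$, so the same holds in $L^q$. The argument also applies at $K\eta$.

Write $I=I_q^\Theta(1,L)$. The first inequality in (5), applied to the sample, now gives

$$
I^{1/q}\le CL^\epsilon f(\eta)+L^{-1}. \tag{24}
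$$

By (10) with large moments, the sample has at most $L^{3\epsilon}$ levels in $J_{K\eta}$, except with probability smaller than every power of $1/L$. Cover this interval by at most $L^{3\epsilon}$ windows of half-width $L^{-d}$, and apply Lemma 4 to each. Hölder's inequality gives

$$
\|\nu_0^\Theta(J_{K\eta})\|_q\le CL^{3\epsilon-d}(I+L^{-1})^{1/q}.
$$

The second inequality in (5) then yields

$$
f(\eta)\le CL^{2\epsilon}(I+L^{-1})^{1/q}+\frac2K f(K\eta). \tag{25}
$$

Both (24) and (25) are uniform in $\Theta$.

First use the given sequence of boundary conditions, with $\gamma$ as in (21). Inequality (24) gives $f(\eta)\ge\eta^{-\gamma+O(\epsilon)}$. Iterating (25) with $K=4$ gives $f(\eta)\le\eta^{-\gamma-O(\epsilon)}$. Thus $f(\eta)=\eta^{-\gamma+o(1)}$.

Now take an arbitrary $\Theta$ and $K=L^\epsilon$. The last term of (25) is negligible, so (24) and (25) give $I=L^{qd\gamma+O(\epsilon)}$. Since $\epsilon$ is arbitrary, this is (17), uniformly in $\Theta$. Lemma 4 supplies the uniformity in the centre of the window. ∎

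## VIII. Conclusion

The principal result is Theorem 1. In every dimension and every phase, it brackets the local density of states at resolution $\omega$ by single-eigenfunction statistics on lengths up to $\omega^{-1/d}$, with no logarithmic loss.

When the fractal dimensions exist independently of the boundary condition, the local spectral measure has exponents $d_q/d$. If also $d_2>0$, the bin-averaged two-eigenfunction correlation obeys $\mu=1-d_2/d$. Sharp static scaling with $0<d_2<d$ fixes the wave-packet profile and the length $t^{1/d}$. For Gaussian disorder, these laws extend to both sides of the critical point, and under the transport bound (23) one boundary condition is enough to determine $d_q$.

We have not proved that fractal dimensions exist at a mobility edge, nor obtained the correlation function pointwise in $\omega$. For the binned correlation, the problem of critical dynamical scaling is reduced to a problem about individual eigenfunctions.
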